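# Approximate Anchors: A Sharp Identification Threshold and a Linear Lower Bound for Sparse Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a personalized reward model, each user mixes $K$ shared factors with nonnegative weights and an unknown scale. Anonymous (2027) showed that pure specialists identify the factors, after which $O(s\log K)$ group tests recover the support of an $s$-sparse newcomer. Their identification result for specialists of purity $1-\nu$ assumes that the population's reward cone has exactly $K$ extreme rays. We determine what survives without that assumption when the population's rewards are known exactly. The answer depends on the distance $\lambda$ from the origin to the convex hull of the unit norm factors. If $\nu\le1/20$ and $1/\nu\ge1/\lambda+5$, the dictionary is identified within $2\nu+50\nu^2$ among all models with such specialists. The constant 5 cannot be replaced by 0, and one extra ray gives a counterexample. For orthonormal factors the threshold is $\nu=(1+o(1))K^{-1/2}$. Above a constant multiple of the threshold, logarithmic elicitation can fail. For linear factors on Gaussian items, $N$ population users, and $12\lambda\le\nu\le1/4$, predicting a 1-sparse newcomer with 93% accuracy takes $\Theta(\min\{\log N,\ m\log(eK/m)\})$ comparisons in the worst case, where $m=\min\{\lambda^{-2},K\}$. An exponentially large population can raise the cost from $\Theta(\log K)$ to $\Theta(K)$, even with orthonormal factors and $\nu=21/\sqrt K$.

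## 1 Introduction

Factor reward models adapt to a new user by estimating a few weights on a shared dictionary (Bose et al., 2025; Shenfeld et al., 2025). If the user cares about only $s$ factors, the number of questions can be logarithmic in the dictionary size. This saving requires the learner to know the coordinates in which users are sparse.

Anonymous (2027) obtains these coordinates from anchors, which are users who value a single factor. That paper also treats $\nu$-anchored populations, where each factor has a user who gives it weight at least $1-\nu$. Its Theorem 1(iii) places any two such dictionaries within $8\nu$ of each other, for every $K$ and every $\nu<1/2$, provided that the reward cone has exactly $K$ extreme rays. Its Theorem 3 shows that the elicitation procedure CS-Elicit tolerates small impurity once the approximate anchors have been selected.

The condition on extreme rays requires every user to be a nonnegative mixture of the same $K$ users. With pure anchors this is automatic. With impure anchors, a single additional user can violate it. Is the condition only a convenience of the proof?

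We show that it can be removed when $\nu$ is below a geometric threshold, and not in general otherwise. The obstruction is the unknown scale. A reward that is one unit of a single factor in one dictionary can be $1/\nu$ units of mixed factors in another. An impurity of size $\nu$ in that direction then becomes a perturbation of constant size. We prove that two explanations either agree closely on every user's scale or disagree by almost $1/\nu$. In the second regime, one population can have exponentially many explanations, and knowing that a newcomer is sparse tells the learner little.

**Contributions.** (i) For $\nu\le1/20$, we prove identification with any number of extreme rays when $1/\nu\ge1/\lambda+5$. The error is at most $2\nu+50\nu^2$, and the leading constant is optimal. Examples with $K+1$ users show that the threshold for $1/\nu$ is correct up to the additive constant (Theorem 1; Proposition 1).

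(ii) Under the same threshold condition and $\nu\le1/100$, linear programming finds users of purity $1-14\nu$ from exact rewards (Theorem 2).

(iii) For linear factors on Gaussian items, we give matching upper and lower bounds on the cost of eliciting a 1-sparse newcomer, both below the threshold and for $12\lambda\le\nu\le1/4$. For orthonormal factors and $21\sqrt{s/K}\le\nu\le1/4$, the cost of an $s$-sparse newcomer is $\Theta(\min\{K,\ s\log(eN/s)\})$. The population size replaces the dictionary size in the logarithm (Theorem 3).

## 2 Related Work

**Personalized reward models.** The model, the notion of a $\nu$-anchored population, and the counting argument for binary answers come from Anonymous (2027). That paper's lower bounds keep the dictionary fixed and are logarithmic in $K$. Ours uses a fixed population and lets the dictionary vary.

**Identifiability of nonnegative factorizations.** Exact uniqueness follows from separability (Donoho & Stodden, 2003) or sufficient scattering (Huang et al., 2014). Robust versions commonly normalize the data to a simplex (Arora et al., 2012; Gillis & Vavasis, 2014; Barbarino et al., 2025). Rewards are signed functions, so they do not supply this normalization.

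The closest work with unknown scales is SVM-cone (Mao et al., 2018), which uses the margin of a hyperplane separating the normalized data from the origin. Our $\lambda$ is this margin for the factors. For orthonormal factors, their guarantee tolerates additive errors of order $K^{-3/2}$. Their noise model is broader than impurity. For impurity, we reach the optimal level $K^{-1/2}$, and our counterexample also limits what is possible in their model.

Our final selection step adapts the robust loner test of Arora et al. (2012) to a norm computed from the population. The step from a near isometry of $\ell_1$ to a near permutation is in the spirit of the theorem of Amir (1965) and Cambern (1967).

**Preference elicitation.** Our upper bounds on questions combine two known tools: Maurey's empirical method (Pisier, 1981) and the correlation estimator of Plan & Vershynin (2013). Our lower bounds use greedy codes (Gilbert, 1952). The new ingredient is a family of exponentially many dictionaries that all explain the same approximately anchored population.

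## 3 Identification from Approximate Anchors

Let $\mu$ be a distribution on items, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. A dictionary $f$ consists of $K$ linearly independent functions with mean zero and norm one. User $i$ has reward

$$r_i=w_i^\top f=\beta_i\,a_i^\top f,\qquad \beta_i>0,\quad a_i\in\Delta_{K-1},$$

and prefers $\tau$ to $\tau'$ with probability $\sigma(r_i(\tau)-r_i(\tau'))$, where $\sigma$ is the logistic function. Because rewards are centered, these probabilities determine them. We call $\theta=(f,\{w_i\})$ an *explanation* of the rewards.

**Definition 1 (Anchors and pointedness).** *An explanation is $\nu$-anchored if each factor $k$ has a user with $a_{ik}\ge1-\nu$. The pointedness of a dictionary is*

$$\lambda(f)=\min_{a\in\Delta_{K-1}}\|a^\top f\|.$$

Orthonormal factors have $\lambda(f)=K^{-1/2}$. Every user satisfies

$$\lambda(f)\,\beta_i\le\|r_i\|\le\beta_i.\tag{1}$$

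We compare dictionaries by $d_{\rm perm}(f,\tilde f)=\min_\pi\max_k\|f_k-\tilde f_{\pi(k)}\|$.

### 3.1 A gap between explanations

**Theorem 1 (Identification with any number of extreme rays).** *Let $0<\nu\le1/20$, and let $\theta,\tilde\theta$ be $\nu$-anchored explanations of the same rewards with $K$ factors each. Put $\Gamma=\sup_i\beta_i/\tilde\beta_i$ and $\tilde\Gamma=\sup_i\tilde\beta_i/\beta_i$.*

*(i) Scale gap. Either $\max\{\Gamma,\tilde\Gamma\}\le1+3\nu$ or $\min\{\Gamma,\tilde\Gamma\}>1/\nu-5$.*

*(ii) Agreement. In the first case,*

$$d_{\rm perm}(f,\tilde f)\le2\nu+50\nu^2.$$

*After relabeling, the matrix $T$ defined by $\tilde w_i=Tw_i$ satisfies $\|T\|_{1\to1}\le2$ and $\sum_{j\ne k}|T_{jk}|\le5\nu$ for every $k$.*

*(iii) Threshold. The first case holds whenever $1/\nu\ge1/\lambda(f)+5$.*

Part (iii) places no condition on the pointedness of the competing dictionary. Prior knowledge of the scales can replace pointedness: if both explanations keep all scales in $[\beta_-,\beta_+]$ and $\beta_+/\beta_-\le1/\nu-5$, the first case holds by (i). Remark 1 in Appendix B shows that the coefficient 2 in (ii) is optimal.

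**Proposition 1 (One extra ray prevents identification).** *Write $t=\nu/(1-\nu)$. In each setting below, a population of $K+1$ users has two $\nu$-anchored explanations with $d_{\rm perm}(f,\tilde f)\ge\sqrt{2-2t}$ and $\Gamma=\tilde\Gamma=1/\nu-1$.*

*(i) $K=3$, $\nu\in(0,1/2)$ is arbitrary, and both dictionaries have pointedness at least $\nu$.*

*(ii) $K\ge3$ is arbitrary, $\nu=1/(1+\sqrt{K-1})$, and both dictionaries are orthonormal.*

Part (i) shows that no fixed purity level below one suffices, even with three factors. For orthonormal factors and large $K$, identification holds at $1/\nu=\sqrt K+5$ and fails at $1/\nu=\sqrt{K-1}+1$. In the latter example, the same reward is 1-sparse in one dictionary and uniform on $K-1$ factors in the other.

### 3.2 Extraction up to the threshold

When there are more than $K$ extreme rays, most of them may belong to highly mixed users. Algorithm 1 first estimates the scales and then searches for users who cannot be written as averages of distant users. It uses the constants

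$$(L_0,\dots,L_4)=\Big(\tfrac1\nu-5,\ \tfrac1{2\nu},\ 3,\ 1.3,\ 1+3\nu\Big),\qquad \Lambda=\frac{1+3\nu}{1-2\nu}.\tag{2}$$

**Algorithm 1: Scale recovery and anchor selection**

*Input:* exact rewards $r_1,\dots,r_N$; impurity $\nu$; initial scale bounds $U_1,\dots,U_N$.

1. For $j=1,\dots,4$, compute for every $i$
$$b_i=\min\{\ell(r_i):\ \ell\text{ linear},\ \|r_l\|\le\ell(r_l)\le U_l\text{ for all }l\},$$
and then replace every $U_i$ by $L_jb_i$.
2. Set $p_i=r_i/U_i$ and $\|z\|_*=\min\{\sum_j|c_j|:z=\sum_jc_jp_j\}$.
3. Keep user $i$ if
$$\chi_i:=\max_{\alpha\in\Delta_{N-1}}\Big\{\Lambda^{-1}\sum_j\alpha_j\|p_j-p_i\|_*-\Big\|\sum_j\alpha_jp_j-p_i\Big\|_*\Big\}\le10\nu.$$
4. Return a maximal set of kept users with pairwise distances $\|p_i-p_j\|_*>1$.

**Theorem 2 (Extraction from exact rewards).** *Let a population of $N$ users be $\nu$-anchored with $0<\nu\le1/100$, and suppose that initially $\beta_i\le U_i\le L_0\beta_i$ for all $i$. Algorithm 1 solves $O(N^2)$ linear programs of polynomial size and returns $K$ users, one for each factor, with purity at least $1-14\nu$. If $1/\nu\ge1/\lambda(f)+5$, then $U_i=L_0\|r_i\|$ is a valid initialization.*

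For $\nu\le1/280$, the returned users meet the purity hypothesis in Theorem 3 of Anonymous (2027). Under that theorem's conditions on probes and margins, CS-Elicit therefore works below the threshold with any number of extreme rays.

## 4 Sparse Elicitation of a New User

Failure to identify the factors need not make prediction expensive. Proposition 1 exhibits only two dictionaries, and a learner could try both. To bound the number of questions from below, we need many explanations of one population.

### 4.1 Exponentially many compatible dictionaries

Index the coordinates of $\mathbb R^K$ by $0,\dots,K-1$.

**Lemma 1 (Compatible dictionaries).** *Let $\mathcal U$ be a set of vectors that vanish in coordinate 0, have $n$ entries equal to $n^{-1/2}$, and are zero elsewhere. Suppose that $\langle u,v\rangle\le1/8$ for distinct $u,v\in\mathcal U$. Define*

$$f_0^u=\tfrac35e_0+\tfrac45u,\qquad f_k^u=e_k+u_k\big(\tfrac45e_0-\tfrac85u\big)\quad(k\ge1).\tag{3}$$

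*Each $f^u$ is an orthonormal basis, and its cone contains all the vectors*

$$f_0^v,\qquad f_k^v+5n^{-1/2}f_0^v\qquad(v\in\mathcal U,\ k\ge1).\tag{4}$$

Take the vectors in (4) as the population. For every $u$, the users with $v=u$ are approximate anchors of $f^u$, and all other users are admissible mixtures. The impurity points toward $f_0^u$, whose coordinates in every other dictionary sum to order $\sqrt n$. This amplification cancels the negative coordinates of $f_k^u$. With $n$ proportional to $K$, the set $\mathcal U$ can have $e^{\Omega(K)}$ elements, and each $f_0^u$ is a possible 1-sparse newcomer.

### 4.2 The number of questions

Let items be standard Gaussian vectors in $\mathbb R^K$, and let factors be linear. Rewards are then vectors, and $\|\cdot\|$ is the Euclidean norm. Every contrast is realizable, so the lower bounds below do not come from a shortage of probes.

An *instance* has a $\nu$-anchored population of at most $N$ users, a dictionary with $\lambda(f)\ge\lambda$, and a newcomer $r^\star=\beta a^\top f$. We require $a\in\Delta_{K-1}$, $\|a\|_0\le s$, and $\|r^\star\|\ge1$. A protocol knows the parameters $K,s,\lambda,\nu$ and all population rewards. It asks the newcomer adaptive comparisons and outputs a rule for ordering pairs.

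The protocol succeeds if its rule agrees with $r^\star$ on at least 93% of random pairs. This is the accuracy target in the scaling experiment of Anonymous (2027). Let $Q_s$ be the smallest budget that gives success probability at least $2/3$ on every instance. Define $Q_s^\perp$ in the same way for orthonormal dictionaries. Put

$$\Psi(x)=\bar x\log(eK/\bar x),\qquad\bar x=\min\{x,K\}.$$

The symbol $\asymp$ hides only absolute constants.

**Theorem 3 (Cost of sparse elicitation).** *Let $N\ge K\ge33$, $1\le s\le K$, $0<\lambda\le1/2$, and $\nu>0$.*

*(i) Below the threshold. If $\nu\le1/20$ and $1/\nu\ge1/\lambda+5$, then*

$$Q_s\asymp\Psi(\min\{s,\lambda^{-2}\}).$$

*If $\nu\le1/20$ and $1/\nu\ge\sqrt K+5$, then $Q_s^\perp\asymp s\log(eK/s)$.*

*(ii) Above the threshold. If $12\lambda\le\nu\le1/4$, then*

$$Q_1\asymp\min\{\log N,\ \Psi(\lambda^{-2})\}.$$

*(iii) Orthonormal factors. If $21\sqrt{s/K}\le\nu\le1/4$, then*

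$$Q_s^\perp\asymp\min\{K,\ s\log(eN/s)\}.$$

*The lower bounds hold for arbitrary binary questions, with or without noise.*

By part (i), $\Psi(\lambda^{-2})$ is the cost of a fully dense newcomer below the threshold. Part (ii) says that, in a large enough population above the threshold, a 1-sparse newcomer costs as much. When $\lambda\le K^{-1/2}$ this cost is $\Theta(K)$, which a learner achieves without seeing the population at all.

The term $\log N$ shows that exponential population size is necessary for a linear lower bound. In part (iii), an optimal strategy up to constants is to treat every population user as a candidate factor. None of this contradicts the guarantee for CS-Elicit, which assumes that the approximate anchors have been selected. In our construction, the population does not determine which users they are.

## 5 Conclusion

Approximate anchors identify a reward dictionary when their impurity is below its pointedness, up to an additive constant in $1/\nu$. Beyond that point, one extra ray can make two distant dictionaries equivalent. At a constant multiple of the threshold, a large population can remove the benefit of sparsity in elicitation.

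These are worst-case results for exact population rewards, and they do not address estimation from finite samples. We have not determined the cost of elicitation between the threshold and $12\lambda$. Above the threshold, the exact order for $s\ge2$ remains open outside the range of Theorem 3(iii). The protocols that attain our upper bounds search finite nets and need not be computationally efficient.

## References

Dan Amir. On isomorphisms of continuous function spaces. *Israel Journal of Mathematics*, 3, 1965.

Anonymous. Identifying reward factors for sparse preference elicitation. Under review at ICLR, 2027.

Sanjeev Arora, Rong Ge, Ravindran Kannan, and Ankur Moitra. Computing a nonnegative matrix factorization–provably. *STOC*, 2012.

Giovanni Barbarino, Nicolas Gillis, and Subhayan Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

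Avinandan Bose et al. LoRe: Personalizing LLMs via low-rank reward modeling. arXiv:2504.14439, 2025.

Michael Cambern. On isomorphisms with small bound. *Proceedings of the American Mathematical Society*, 18, 1967.

David Donoho and Victoria Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*, 2003.

Edgar Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

Nicolas Gillis and Stephen Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36(4), 2014.

Kejun Huang, Nicholas Sidiropoulos, and Ananthram Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 62(1), 2014.

Xueyu Mao, Purnamrita Sarkar, and Deepayan Chakrabarti. Overlapping clustering models, and one (class) SVM to bind them all. *NeurIPS*, 2018.

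Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Yaniv Plan and Roman Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59(1), 2013.

Idan Shenfeld, Felix Faltings, Pulkit Agrawal, and Aldo Pacchiano. Language model personalization via reward factorization. arXiv:2503.06358, 2025.

## A Preliminaries on Scales

Fix a $\nu$-anchored explanation with $\nu<1/2$. Let $i_k$ be an anchor for factor $k$, let $\rho_k=a_{i_k}$, and let $R$ have columns $\rho_k$. Since $\|I-R\|_{1\to1}\le2\nu$,

$$\|R^{-1}\|_{1\to1}\le\frac1{1-2\nu}.\tag{5}$$

In particular, the population rewards span the same space as the factors. The triangle inequality also gives $1-2\nu\le\|\rho_k^\top f\|\le1$.

The sum of a reward's coordinates is a linear functional on this space. We call it the *mass functional* of the explanation. Its value at $r_i$ is $\beta_i$.

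**Lemma 2 (An upper bound forces a lower bound).** *Let $\ell$ be linear with $\|r_i\|\le\ell(r_i)\le L\beta_i$ for all $i$. Then $\ell(r_i)\ge g(L)\beta_i$ for all $i$, where*

$$g(L)=1-\nu-\frac{\nu L}{1-2\nu}.$$

*For $0<\nu\le1/20$, the constants in (2) satisfy $L_{j+1}\,g(L_j)\ge1$ for $j=0,\dots,3$.*

*Proof.* Let $x=\min_k\ell(f_k)$ and $y=\max_k\ell(f_k)$. Applying the hypotheses to anchors of the minimizing and maximizing factors gives

$$(1-\nu)x+\nu y\ge1-2\nu,\qquad(1-\nu)y+\nu x\le L.$$

Multiply the first inequality by $1-\nu$ and subtract $\nu$ times the second. The result is $(1-2\nu)x\ge(1-\nu)(1-2\nu)-\nu L$, so $x\ge g(L)$. Loadings are nonnegative, and hence $\ell(r_i)\ge x\beta_i$.

For the last claim, direct substitution gives

$$g(L_0)=\frac{2\nu(1+\nu)}{1-2\nu}\ge2\nu,\qquad g(L_1)\ge0.39,\qquad g(L_2)\ge0.78,$$

$$g(L_3)\ge1-\tfrac{22}9\nu\ge\frac1{1+3\nu}.\qquad\square$$

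## B Proofs of Identification and Extraction

*Proof of Theorem 1(i) and (iii).* Apply Lemma 2 to $\theta$, taking $\ell$ to be the mass functional of $\tilde\theta$. The hypothesis $\|r_i\|\le\tilde\beta_i$ holds by (1). Thus $\tilde\Gamma\le L_j$ implies $\Gamma\le L_{j+1}$. By symmetry, $\Gamma\le L_j$ implies $\tilde\Gamma\le L_{j+1}$.

If either ratio is at most $L_0$, four applications make one ratio at most $L_4$. Since $L_4\le L_3$, one more application makes the other at most $L_4$. This proves (i).

By (1), $\beta_i\le\|r_i\|/\lambda(f)\le\tilde\beta_i/\lambda(f)$. Hence $\Gamma\le1/\lambda(f)$, which proves (iii). □

*Proof of Theorem 1(ii).* Both dictionaries are bases of one space, so $\tilde w_i=Tw_i$ for an invertible $T$. Set

$$V=T^{-1},\qquad L=1+3\nu,\qquad t=\frac\nu{1-\nu},\qquad\kappa=\frac{1-\nu}L.$$

For $\nu\le1/20$ we have $\kappa\ge19/23$ and $\Lambda\le23/18$. Therefore $2\kappa>\Lambda$ and $\kappa^2>\Lambda(\Lambda-\kappa)$.

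*Step 1 (norms).* The columns of $A=TR$ are the vectors $\tilde w_{i_k}/\beta_{i_k}$. They are nonnegative and have sums at most $L$. By (5), $\|T\|_{1\to1}\le\Lambda$. Symmetrically, $\|V\|_{1\to1}\le\Lambda$.

*Step 2 (matching).* From $R=VA$,

$$1-\nu\le\sum_jV_{kj}A_{jk}\le L\max_jV_{kj}.$$

Each row of $V$ therefore has an entry at least $\kappa$. Because $2\kappa>\Lambda$, these entries lie in different columns. Relabel $\tilde f$ so that $V_{kk}\ge\kappa$ for every $k$.

By symmetry, each row $k$ of $T$ has an entry $T_{kj}\ge\kappa$. If $j\ne k$, then

$$0=(TV)_{kj}\ge\kappa^2-\Lambda\sum_{l\ne j}|V_{lj}|\ge\kappa^2-\Lambda(\Lambda-\kappa)>0,$$

a contradiction. Hence $T_{kk}\ge\kappa$ as well.

*Step 3 (off-diagonal entries).* Write $x^+$ and $x^-$ for positive and negative parts. The $k$th anchor of $\tilde\theta$ has loading proportional to $e_k+z$, with $z\ge0$ and $\|z\|_1\le t$. Since $V(e_k+z)\ge0$, we have $\|(Ve_k)^-\|_1\le t\Lambda$. The same bound holds for each column of $T$.

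Fix $k$, and let $j\ne k$ satisfy $V_{jk}>0$. The identity $(TV)_{jk}=0$ gives

$$\kappa V_{jk}\le\sum_lT_{jl}^-V_{lk}^++\sum_{l\ne j}T_{jl}^+V_{lk}^-.$$

Summed over all such $j$, the right side is at most $t\Lambda\cdot\Lambda+(\Lambda-\kappa)\cdot t\Lambda$. Adding the negative entries yields

$$\sum_{j\ne k}|V_{jk}|\le\delta:=\frac{2t\Lambda^2}\kappa=2\nu\cdot\frac{(1+3\nu)^3}{(1-\nu)^2(1-2\nu)^2}.$$

The last fraction is convex in $\nu$, equals 1 at zero, and is below 2.1 at $1/20$. Thus $\delta\le2\nu+44\nu^2\le4.2\nu$. The same bound holds for $T$.

*Step 4 (factors).* Since $\tilde f_k=\sum_jV_{jk}f_j$ and $V_{kk}>0$, the unit vector $\tilde f_k$ is within $\delta<1$ of the ray through $f_k$. Their angle is therefore acute and has sine at most $\delta$. Consequently,

$$\|f_k-\tilde f_k\|\le\frac\delta{\sqrt{1-\delta^2}}\le\delta+\delta^3\le2\nu+50\nu^2.\qquad\square$$

*Proof of Proposition 1.* Every finite-dimensional inner product space is isometric to a space of linear functions of a standard Gaussian vector. It therefore suffices to construct vectors.

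(i) Let $e,y,z$ be orthonormal, and define

$$f_0=y,\quad f_\pm=\pm\sqrt{1-t^2}\,e+tz,\qquad\tilde f_0=z,\quad\tilde f_\pm=\pm\sqrt{1-t^2}\,e+ty.$$

The four users are

$$f_0=\frac{\tilde f_++\tilde f_-}{2t},\qquad\tilde f_0=\frac{f_++f_-}{2t},\qquad f_\pm+tf_0=\tilde f_\pm+t\tilde f_0.$$

Both explanations are $\nu$-anchored because $1/(1+t)=1-\nu$. The largest scale ratio in either direction is $1/t=1/\nu-1$. The factor $f_0$ has inner product at most $t$ with every factor of $\tilde f$, which gives the distance bound. Finally,

$$\|a^\top f\|^2\ge a_0^2+t^2(1-a_0)^2\ge\frac{t^2}{1+t^2}\ge\nu^2,$$

and the same holds for $\tilde f$.

(ii) Here $t=(K-1)^{-1/2}$. Let $f_0,\dots,f_{K-1}$ be orthonormal, and put $u=t\sum_{k\ge1}f_k$. The reflection exchanging $f_0$ and $u$ maps $f$ to the orthonormal dictionary

$$\tilde f_0=u,\qquad\tilde f_k=f_k+t(f_0-u).$$

The users are

$$f_0=t\sum_{k\ge1}\tilde f_k,\qquad\tilde f_0=t\sum_{k\ge1}f_k,\qquad f_k+tf_0=\tilde f_k+t\tilde f_0\quad(k\ge1).$$

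The claims about purity, scale, and distance follow as in (i). □

**Remark 1 (The coefficient 2 is optimal).** Fix $\epsilon\in(0,1)$, and let $f_0=y$ and $f_\pm=\pm\sqrt{1-\epsilon^2}\,e+\epsilon z$. Take the users $f_+$, $f_-$, and $f_0+tf_+$. A second $\nu$-anchored explanation keeps $f_\pm$ and replaces $f_0$ by the normalization of $f_0+t(f_+-f_-)$, a vector of norm at least one. The two versions of $f_0$ form an angle with tangent $2t\sqrt{1-\epsilon^2}$. As $\nu\to0$, the condition of Theorem 1(iii) holds and $d_{\rm perm}/\nu\to2\sqrt{1-\epsilon^2}$.

*Proof of Theorem 2.* The claim about initialization follows from (1). The minimizations, the pairwise distances, and the scores are $O(N^2)$ linear programs.

*Step 1 (scales).* Suppose that $\beta_i\le U_i\le L_{j-1}\beta_i$ before round $j$. The true mass functional is feasible, so $b_i\le\beta_i$. Lemma 2 gives $b_i\ge g(L_{j-1})\beta_i$. The update therefore produces $\beta_i\le U_i\le L_j\beta_i$.

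After four rounds, the coordinate vector $x_i=(\beta_i/U_i)a_i$ of $p_i$ satisfies

$$x_i\ge0,\qquad\|x_i\|_1\le1,\qquad\|x_i-a_i\|_1\le3\nu.$$

In particular, $\|x_{i_k}-e_k\|_1\le5\nu$. For every coordinate vector $x$,

$$\|x\|_1\le\|x^\top f\|_*\le\Lambda\|x\|_1.\tag{6}$$

The first inequality uses $\|x_i\|_1\le1$. For the second, expand $x$ in the anchors and apply (5). Here $\Lambda\le1.052$.

*Step 2 (anchors are kept).* Let $i=i_k$, fix $\alpha$, and write $\bar x=\sum_j\alpha_jx_j$. The function $x\mapsto\|x-e_k\|_1$ is affine on $\{x\ge0:\|x\|_1\le1\}$. Hence

$$\sum_j\alpha_j\|x_j-x_i\|_1\le\|\bar x-e_k\|_1+5\nu\le\|\bar x-x_i\|_1+10\nu.$$

Together with (6), this gives $\chi_i\le10\nu$.

*Step 3 (kept users are nearly pure).* For any user $i$, let $\alpha$ put weight $a_{ik}$ on $i_k$. Then $\|\bar x-x_i\|_1\le8\nu$, and $\|x_{i_k}-x_i\|_1\ge2(1-a_{ik})-8\nu$ for each $k$. Thus

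$$\chi_i\ge\Lambda^{-1}\big(2(1-\|a_i\|_\infty)-8\nu\big)-8\Lambda\nu.$$

If $\chi_i\le10\nu$, then $1-\|a_i\|_\infty\le(4+5\Lambda+4\Lambda^2)\nu\le14\nu$.

*Step 4 (selection).* Two kept users with the same dominant factor are at distance at most $34\Lambda\nu<1$ in $\|\cdot\|_*$. Two with different dominant factors are at distance at least $2-62\nu>1$. Every factor has a kept user by Step 2, so the returned set contains exactly one for each factor. □

## C Proofs of the Elicitation Bounds

Two linear rewards at angle $\alpha$ disagree on a fraction $\alpha/\pi$ of Gaussian pairs. If one rule is 93% accurate for both, their cosine is therefore at least $\cos(0.14\pi)>0.9$.

We also use that $\Psi$ is nondecreasing and that $\Psi(Cx)\le C\Psi(x)$ for $C\ge1$.

### C.1 Lower bounds

*Proof of Lemma 1.* Let $\rho=\langle u,v\rangle$. For $j,k\ge1$, expanding (3) gives

$$\begin{aligned}
\langle f_0^v,f_0^u\rangle&=\tfrac9{25}+\tfrac{16}{25}\rho,\\
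\langle f_0^v,f_j^u\rangle&=\tfrac45v_j+\tfrac{12-32\rho}{25}\,u_j,\\
\langle f_k^v,f_j^u\rangle&=\delta_{jk}-\tfrac85u_ju_k-\tfrac85v_jv_k+\tfrac{16+64\rho}{25}\,u_jv_k.
\end{aligned}\tag{7}$$

Setting $u=v$ and $\rho=1$ proves orthonormality. Membership in the cone of $f^u$ therefore means having nonnegative inner products with its elements. This is clear for the vectors in (4) with $v=u$.

For $v\ne u$ we have $0\le\rho\le1/8$, and (7) gives

$$\langle f_0^v,f_j^u\rangle\ge\tfrac8{25}(u_j+v_j),\qquad\langle f_k^v,f_j^u\rangle\ge-\tfrac85n^{-1/2}(u_j+v_j).$$

Hence both $f_0^v$ and $f_k^v+5n^{-1/2}f_0^v$ have nonnegative inner product with every $f_j^u$, $j\ge1$. The first two lines of (7), with $u$ and $v$ exchanged in the second, give the same conclusion for $f_0^u$. □

**Lemma 3 (Codes).** *Consider $n\ge1$ disjoint blocks of $q\ge16$ coordinates. There are at least $q^{n/110}$ sets, each containing one coordinate from every block, whose pairwise intersections have size at most $n/8$.*

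*Proof.* Choose the sets greedily. By the Chernoff bound, each choice excludes at most a fraction $e^{-nD(q)}$ of all sets, where

$$D(q)=\tfrac18\log\tfrac q8+\tfrac78\log\tfrac{7q}{8(q-1)}.$$

The function $D(q)-\frac1{110}\log q$ is positive at $q=16$ and increasing for $q\ge16$. □

**Lemma 4 (Counting).** *Suppose that $J$ instances have the same population rewards and that any output rule succeeds on at most $B$ of them. A protocol with $Q$ binary answers and success probability at least $2/3$ on each instance satisfies $2^Q\ge2J/(3B)$. If $B=1$ and $J\ge2$, then $Q\ge0.4\log_2J$.*

*Proof.* With its internal randomness fixed, the protocol has at most $2^Q$ possible outputs. It can therefore succeed on at most $2^QB$ instances. Average over the randomness and a uniformly chosen instance. □

In the constructions below, newcomers are scaled to have norm one.

*Lower bound in Theorem 3(i).* Use $K$ pure anchors and a dictionary with Gram matrix $(1-\lambda^2)I+\lambda^2\mathbf1\mathbf1^\top$. Its pointedness is at least $\lambda$. Let

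$$n=\lfloor\min\{s,\lambda^{-2},K/16\}\rfloor,\qquad q=\lfloor K/n\rfloor.$$

For each set from Lemma 3, take the newcomer with uniform weights on that set. Since $\lambda^2n\le1$ and $\lambda\le1/2$, two such newcomers have cosine at most

$$\frac{(1-\lambda^2)/8+\lambda^2n}{(1-\lambda^2)+\lambda^2n}\le\frac58.$$

Lemma 4 gives $Q_s\gtrsim n\log q\asymp\Psi(\min\{s,\lambda^{-2}\})$.

With an orthonormal dictionary and $n=\lfloor\min\{s,K/16\}\rfloor$, the cosines are at most $1/8$. This gives $Q_s^\perp\gtrsim\Psi(s)$. Both bounds hold for every $\nu$, because the anchors are pure. □

*Lower bound in Theorem 3(ii).* If $N<K^2$, the preceding bound gives $Q_1\gtrsim\log K\ge\frac12\log N$. Assume now that $N\ge K^2$, so that $\log\lfloor N/K\rfloor\ge\frac13\log N$.

Let $n$ be the largest even integer at most $\min\{\lambda^{-2}-1,(K-1)/16\}$, and let $q=\lfloor(K-1)/n\rfloor$. Then $n\ge2$, $q\ge16$, and $n\log q\asymp\Psi(\lambda^{-2})$.

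Form $n$ blocks of size $q$ among coordinates $1,\dots,K-1$. Let $\mathcal U$ consist of the normalized indicators of

$$M=\min\{\lfloor N/K\rfloor,\ \lceil q^{n/110}\rceil\}\ge2$$

sets from Lemma 3. The population (4) has at most $MK\le N$ users.

We change the inner product to obtain the required pointedness. This does not affect membership in any cone. Let $\varepsilon_k=(-1)^b$ on block $b$, and let $\varepsilon_k=1$ on the remaining coordinates. Define

$$\ell(x)=2x_0+n^{-1/2}\sum_{k\ge1}x_k,\qquad\phi(x)=\sum_{k\ge1}\varepsilon_kx_k.$$

Every $u\in\mathcal U$ has $\ell(u)=1$. It also has $\phi(u)=0$, because $n$ is even. By (3),

$$\ell(f_0^u)=2,\qquad\phi(f_0^u)=0,\qquad\ell(f_k^u)=n^{-1/2},\qquad\phi(f_k^u)=\pm1\quad(k\ge1).$$

Put $\omega=1/(\lambda\sqrt n)$ and $\xi=\omega^2-1-1/n$. The choice of $n$ ensures $\xi\ge0$. Equip $\mathbb R^K$ with the Hilbert norm

$$\|x\|_\diamond^2=\|x\|_2^2+\ell(x)^2+\xi\,\phi(x)^2,$$

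and identify it isometrically with the space of linear rewards. Then $\|f_0^u\|_\diamond=\sqrt5$ and $\|f_k^u\|_\diamond=\omega$ for $k\ge1$. Normalize the factors accordingly. Three properties hold for every $u$.

*Pointedness.* The functional $\ell$ takes the values $2/\sqrt5$ and $\lambda$ on the normalized factors. Since $\|x\|_\diamond\ge\ell(x)$, the pointedness is at least $\lambda$.

*Purity.* The user $f_0^u$ is pure. For the user $f_k^u+5n^{-1/2}f_0^u$, the ratio of the weight on factor 0 to the weight on factor $k$ is

$$\frac{5\sqrt5}{\omega\sqrt n}=5\sqrt5\,\lambda<12\lambda\le\nu.$$

By Lemma 1, $f^u$ therefore gives a $\nu$-anchored explanation of the whole population.

*Separation.* For $v\ne u$, (7) shows that the cosine of $f_0^u$ and $f_0^v$ in the new inner product is at most

$$\frac{9/25+2/25+4}5=0.888<0.9.$$

Consider the $M$ instances with dictionary $f^u$ and newcomer $f_0^u$, both normalized. They share their population rewards, and no rule succeeds on two of them. Lemma 4 gives

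$$Q_1\ge0.4\log_2M\gtrsim\min\{\log N,\Psi(\lambda^{-2})\}.\qquad\square$$

*Lower bound in Theorem 3(iii).* We already have $Q_s^\perp\gtrsim s\log(eK/s)$, which suffices if $N<8K$. Assume $N\ge8K$.

The hypothesis on $\nu$ gives $K/s\ge84^2$. Take $s$ mutually orthogonal subspaces of dimension $K'=\lfloor K/s\rfloor$. In each, apply Lemmas 1 and 3 with

$$n=\lfloor(K'-1)/16\rfloor\ge\frac K{17s},\qquad q=16,\qquad M=\min\{\lfloor N/K\rfloor,\lceil16^{n/110}\rceil\}\ge8,$$

keeping $M$ vectors in $\mathcal U$. Complete the dictionary with fixed orthonormal factors, each with a pure anchor. There are at most $MK\le N$ users.

Since $5n^{-1/2}\le21\sqrt{s/K}\le\nu$, every tuple $(u^{(1)},\dots,u^{(s)})\in\mathcal U^s$ gives an orthonormal $\nu$-anchored explanation. Its newcomer is $s^{-1/2}\sum_bf_0^{u^{(b)}}$, with the $b$th term in the $b$th subspace.

By (7), tuples that differ in $h$ positions give newcomers with cosine at most $1-0.56h/s$. If one rule succeeds on both, then $h\le s/3$. Any rule therefore succeeds on at most $2^sM^{s/3}$ tuples. Lemma 4 and $M\ge8$ give

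$$Q_s^\perp\ge\tfrac{2s}3\log_2M-s-\log_2\tfrac32\ge\tfrac s8\log_2M\gtrsim\min\{K,\ s\log(N/K)\}.$$

Combining this with the bound $s\log(eK/s)$ proves the claim. □

### C.2 Upper bounds

Write $\bar r=r^\star/\|r^\star\|$ and $\bar r_i=r_i/\|r_i\|$. The following two lemmas are standard, and we include their short proofs.

**Lemma 5 (Search in a net; after Plan & Vershynin, 2013).** *If a known finite set $\mathcal N$ contains a point within $1/20$ of $\bar r$, then $O(\log(2|\mathcal N|))$ random comparisons suffice.*

*Proof.* Normalize the nonzero points of $\mathcal N$. One of them, $v_0$, is within $1/10$ of $\bar r$, so $\langle v_0,\bar r\rangle\ge0.995$.

For a random pair with answer $y\in\{0,1\}$, let $Z=(2y-1)(\tau-\tau')/\sqrt2$. Then $\mathbb EZ=b\,\bar r$, where, for a standard normal $G$,

$$b=\mathbb E\big[G\tanh(\|r^\star\|G/\sqrt2)\big]\ge b_0:=\mathbb E\big[G\tanh(G/\sqrt2)\big]>0.$$

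For a unit vector $v$, the variable $|\langle v,Z\rangle|$ has the law of $|G|$. Subgaussian concentration and a union bound show that $O(\log(2|\mathcal N|))$ samples estimate all the means $\mathbb E\langle v,Z\rangle$ within $b_0/200$, with probability at least $2/3$. The empirical maximizer then has cosine at least $0.985>\cos(0.07\pi)$ with $\bar r$. □

**Lemma 6 (Maurey's covering bound; Pisier, 1981).** *For vectors $z_1,\dots,z_m$ of norm at most one and $B\ge1$, the set $B\operatorname{conv}\{\pm z_j\}$ has a $1/40$-net whose size has logarithm $O(B^2\log(e+m/B^2))$.*

*Proof.* Each point of the set is the mean of a distribution on $\{\pm Bz_j\}$. The average of $n=\lceil1600B^2\rceil$ independent draws has mean squared error at most $B^2/n$. There are at most $\binom{2m+n}n\le(e(2m+n)/n)^n$ such averages. □

The unit sphere has a $1/20$-net of size $e^{O(K)}$, so $O(K)$ comparisons always suffice. Combining this with Lemmas 5 and 6 gives a bound we use twice. If $\bar r\in B\operatorname{conv}\{\pm\tilde f_k\}$ for a known dictionary $\tilde f$, then $O(\Psi(B^2))$ comparisons suffice.

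*Upper bound in Theorem 3(i).* The protocol chooses any $\nu$-anchored explanation of the population, with dictionary $\tilde f$. Write $\bar r=w^\top f$, and let $S$ be the support of $w$. Pointedness gives $\|w\|_1\le1/\lambda$. By Theorem 1, the coordinates $\tilde w=Tw$ satisfy, after relabeling,

$$\|\tilde w\|_1\le2/\lambda,\qquad\sum_{j\notin S}|\tilde w_j|\le5\nu/\lambda\le5.$$

The first inequality gives the bound $O(\Psi(\lambda^{-2}))$.

The second writes $\bar r$ as a point of $5\operatorname{conv}\{\pm\tilde f_j\}$ plus a vector of norm at most 6 in the span of $s$ elements of $\tilde f$. The first part has a $1/40$-net of size $K^{O(1)}$ by Lemma 6. The second has one of size $\binom Kse^{O(s)}$ by a volume argument. Lemma 5, applied to the sum of these nets, gives $O(\Psi(s))$.

The protocol uses the smaller bound. The orthonormal case is included by taking $\lambda=K^{-1/2}$. □

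*Upper bounds in Theorem 3(ii) and (iii).* Let $\bar r=w^\top f$. Expand $w$ in the columns of $R$. Using (5), $\nu\le1/4$, and $\|\rho_k^\top f\|\le1$, we obtain

$$\bar r\in2\|w\|_1\operatorname{conv}\{\pm\bar r_i:i\le N\}.\tag{8}$$

For $s=1$ we have $\|w\|_1=1$, so Lemmas 5 and 6 give $O(\log N)$. The protocol may instead choose any explanation whose dictionary $\tilde f$ has pointedness at least $\lambda$. By (1), each $\bar r_i$ lies in $\lambda^{-1}\operatorname{conv}\{\pm\tilde f_k\}$. Then (8) gives $\bar r\in2\lambda^{-1}\operatorname{conv}\{\pm\tilde f_k\}$, and $O(\Psi(\lambda^{-2}))$ comparisons suffice. This proves (ii).

For orthonormal factors, $\|w\|_1\le\sqrt s\,\|w\|_2=\sqrt s$. Equation (8) and Lemmas 5 and 6 give $O(s\log(eN/s))$. Together with the general bound $O(K)$, this proves (iii). □
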